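# SPARSE IDEAL MINIMALLY NON-PACKING CUBOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an ideal minimally non-packing cuboid over $2n$ elements has at least $2^{n/3}$ members, and for every large $n$ we construct one with $O(n^2 2^{n/3})$ members. The lower bound holds for every ideal minimally non-packing clutter of covering number two and rank $n$. The construction also yields critically non-polar sets of polynomial size, whose cuboids are not ideal. Lastly, we show that a strictly non-polar set of degree $k\ge2$ has dimension at most $\frac74k+4$, and that $R_5$ is the only such set of dimension $2k+1$. The latter answers a question of Abdi, Cornuéjols, Guričanová and Lee, and relies on their classification for $k\le 3$.

**Contents**

1. Introduction
2. The lower bound
3. The construction
4. The induced clutters have the packing property
5. Sparse examples
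6. The degree of a strictly non-polar set
7. Concluding remarks and open questions

## 1. Introduction

A *clutter* $\mathcal C$ is a family of pairwise incomparable subsets, its *members*, of a finite set of *elements*. A *cover* is a set that meets all members. Write $\tau(\mathcal C)$ for the least size of a cover, the *covering number*. The clutter *packs* if it has $\tau(\mathcal C)$ pairwise disjoint members; by convention, $\{\emptyset\}$ packs. For disjoint sets $I,J$ of elements, the *minor* $\mathcal C\setminus I/J$ consists of the minimal sets $C-J$ with $C\in\mathcal C$ and $C\cap I=\emptyset$.

A clutter has the *packing property* if all of its minors pack. It is *minimally non-packing* if it is its own only minor that does not pack. It is *ideal* if $\{x\ge \mathbf 0: x(C)\ge1\ \forall C\in\mathcal C\}$ is integral. It has the *max-flow min-cut property* if, for all nonnegative integer weights under which every cover weighs at least $t$, there are $t$ members, repetition allowed, that use no element more often than its weight. This property implies the packing property.

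Ideal minimally non-packing clutters are the minimal obstructions to packing among ideal clutters. The $\tau=2$ Conjecture [6] asserts that they all have covering number two. In this paper we ask how few members they can have, and we work with the cuboids studied by Abdi, Cornuéjols, Guričanová and Lee [2].

Take $S\subseteq\{0,1\}^n$, and call its points *feasible*. A *literal* is a condition $x_i=0$ or $x_i=1$. The clutter $\operatorname{cuboid}(S)$ has the $2n$ literals as elements, and each feasible point contributes the member formed by the literals it satisfies. For $x\in\{0,1\}^n$, the *induced clutter* $\operatorname{ind}(S\triangle x)$ consists of the minimal sets of the form $\{i:s_i\ne x_i\}$, $s\in S$.

A *face* $R$ of the hypercube is obtained by fixing some coordinates; the others are *free*. Two points of $R$ are *antipodal in $R$* if they differ on all free coordinates. We say that $S$ *spans* $R$ if $S\cap R$ is nonempty and no free coordinate is constant on it. In these terms, $S$ is

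- *strictly polar* if every face it spans contains antipodal feasible points;
- *strictly non-polar* if this holds for all proper faces, while $S$ spans the hypercube and has no antipodal points in it;
- *critically non-polar* if it is strictly non-polar and every facet contains antipodal feasible points.

If $\operatorname{cuboid}(S)$ has the packing property, then $S$ is strictly polar [2]. We will rely on the following result.

**Theorem 1.1** ([2], Theorems 1.3 and 3.6, and §3.2). *Take $n\ge3$ and $S\subseteq\{0,1\}^n$. Then $\operatorname{cuboid}(S)$ is minimally non-packing if, and only if, $S$ is critically non-polar and its induced clutters have the packing property. In that case $\operatorname{cuboid}(S)$ is ideal.*

Call $S$ *2-universal* if any two distinct coordinates take all four pairs of values on $S$. It is immediate that a strictly non-polar set is critically non-polar if, and only if, it is 2-universal.

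### 1.1. The number of members

The computer search in [2] produced 716 ideal minimally non-packing cuboids, and most of the underlying sets fill nearly half of the hypercube. The sparsest earlier family that we know of is due to Cornuéjols, Guenin and Margot [6]. Their cuboid $Q_{r,t}$ has dimension $n=r+t+1$ and $2^{r+1}+2^{t+1}-4$ members, which is of order $2^{n/2}$ at best.

In the other direction, Abdi, Cornuéjols, Dadush and Dalirrooyfard [1] showed that a 2-universal set with an ideal cuboid has at least $2^{(1-H(1/3))n}\approx 2^{0.08n}$ points, where $H$ is the binary entropy function. We show that for minimally non-packing cuboids, the correct exponent is $1/3$.

The lower bound extends beyond cuboids. Let $\mathcal C$ be an ideal minimally non-packing clutter with $\tau(\mathcal C)=2$. Its minimum covers are the edges of a bipartite graph on the elements, with no isolated vertex. The number of components of this graph is the *rank* of $\mathcal C$ (see [4], §1.1). By 2-universality, a minimally non-packing cuboid over $2n$ elements has rank $n$. The infinite family of non-cuboids found in [3] has rank three.

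**Theorem 1.2.** *The following statements hold:*

1. *An ideal minimally non-packing clutter of covering number two and rank $n$ has at least $2^{n/3}$ members.*
2. *For every sufficiently large $n$, there is an ideal minimally non-packing cuboid over $2n$ elements with $O(n^2 2^{n/3})$ members.*
3. *For every fixed $\alpha\in[\frac13,1]$ and every sufficiently large $n$, there is an ideal minimally non-packing cuboid over $2n$ elements with $2^{\alpha n+O(\log n)}$ members.*

Part (1) has a short proof, given in §2. Most of the paper is devoted to the construction.

### 1.2. From strictly polar to critically non-polar sets

The main step destroys all antipodal pairs of a set and keeps one in every spanned proper face. It costs only logarithmically many new coordinates and a polynomial factor in size.

**Theorem 1.3.** *Take $m\ge2$ and a strictly polar, 2-universal set $W\subseteq\{0,1\}^m$. Let $r\ge 2$ be an integer such that $2^r\ge 2m\left(1+r+\binom r2\right)$. Then there is a set $S\subseteq\{0,1\}^{m+4r+1}$ such that*

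1. *$W$ is the projection of $S$ onto $m$ of its coordinates, and $|W|\le|S|\le 2\cdot9^r|W|$;*
2. *$S$ is critically non-polar;*
3. *if $\operatorname{cuboid}(W)$ has the max-flow min-cut property, then $\operatorname{cuboid}(S)$ is ideal and minimally non-packing.*

This theorem is proved in §3 and §4. In §5 we deduce Theorem 1.2 (2) and (3). We also see there that critical non-polarity alone does not force exponential size:

**Corollary 1.4.** *For every sufficiently large $n$, there is a critically non-polar subset of $\{0,1\}^n$ with $O(n^5)$ points.*

By the bound of [1], the cuboids of these sets are not ideal for large $n$.

### 1.3. The degree

The *degree* of $S$ is the largest number of infeasible neighbors of an infeasible point. A strictly non-polar set of degree $k\ge2$ has dimension at most $2k+1$ ([2], Theorem 1.20). Equality holds for the set $R_5\subseteq\{0,1\}^5$ of [2], and Question 6.4 of that paper asks whether it holds for any other set. In §6, which is independent of the construction, we prove the following:

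**Theorem 1.5.** *Let $S\subseteq\{0,1\}^n$ be a strictly non-polar set of degree $k\ge2$. Then*

1. *$n\le\frac74k+4$;*
2. *if $n=2k+1$, then $S$ is $R_5$, up to permuting and complementing coordinates.*

For $k\le3$, part (2) is contained in the computer-assisted classification of [2].

## 2. The lower bound

The bound in [1] comes from covering the hypercube by balls around feasible points. When proper minors pack, more is true: every point of the hypercube is the coordinatewise majority of three feasible points.

*Proof of Theorem 1.2 (1).* Let $G$ be the bipartite graph of minimum covers of $\mathcal C$. Choose one color class in each of its $n$ components, and let $J$ be their union. There are $2^n$ such sets $J$.

Every cover of size two meets $J$, so $\mathcal C/J$ has no cover of size at most two. This proper minor packs. Hence $\mathcal C$ has members $C_1,C_2,C_3$, not necessarily distinct, such that no element outside $J$ lies in two of them.

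Take $u\in J$ and a neighbor $v$ of $u$ in $G$. At most one $C_i$ contains $v$, and $\{u,v\}$ is a cover, so at least two contain $u$. Thus $J$ is exactly the set of elements lying in at least two of $C_1,C_2,C_3$. It follows that $|\mathcal C|^3\ge2^n$. $\square$

## 3. The construction

Fix $m,r,W$ as in Theorem 1.3. We first build a small set, the *frame*, which has exactly $2m$ antipodal pairs. Each pair is then tied to one literal of $W$.

### 3.1. The frame

Let $q:=2r$. Consider the path with vertices $0,1,\ldots,q$, in which edge $h\in[q]:=\{1,\ldots,q\}$ joins $h-1$ and $h$. The frame has a coordinate $y_i$ for each vertex and a coordinate $z_h$ for each edge. We identify $z$ with a subset of $[q]$. We say that $y$ *changes across* $h$ if $y_{h-1}\ne y_h$. Let

$$M:=\{(y,z): y_0\ne y_q,\text{ and } h\in z\text{ whenever }y\text{ changes across }h\}.$$

Partition $[q]$ into $r$ *pairs*. A *transversal* is a set with exactly one element from each pair. Choose a family $\mathcal J_0$ of $2m$ transversals, any two of which differ in at least three pairs. This can be done greedily, as in [8], since each choice rules out at most $1+r+\binom r2$ of the $2^r$ transversals. Let $\mathcal J_1:=\{[q]-J:J\in\mathcal J_0\}$ and

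$$\begin{aligned}
\mathcal D_0&:=\{z: z\text{ contains no pair}\},\\
\mathcal D_1&:=\{z: z\text{ is disjoint from some pair}\}\cup\mathcal J_1 .
\end{aligned}$$

The *frame* is

$$F:=M\cup(\{\mathbf 0\}\times\mathcal D_0)\cup(\{\mathbf 1\}\times\mathcal D_1).$$

For $\beta\in\{0,1\}$ and $J\in\mathcal J_\beta$, we call $J$ a *marked* set of $\mathcal D_\beta$, and $(\beta\mathbf 1,J)$ a *marked* point. The following is immediate from the definitions.

**Remark 3.1.**

1. *If $(y,z)\in F$ and $y$ changes across $h$, then $h\in z$.*
2. *If $(y,z)\in F$ and $y_0=y_q$, then $y$ is constant.*
3. *Each $\mathcal D_\beta$ is closed under taking subsets. Its marked sets are maximal, and any two of them differ in at least three pairs.*

The next lemma says that a proper face never needs two marked points for an antipodal pair.

**Lemma 3.2.** *Let $F'$ be obtained from $F$ by removing any set of marked points. Let $R$ be a proper face of positive dimension spanned by $F'$. Then $F'\cap R$ has two points antipodal in $R$, at most one of which is marked.*

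*Proof.* There are four cases.

**Case 1: no $y_i$ is fixed.** Suppose some $z_h$ is fixed to $1$. Let $y$ change across $h$ only. Then $y$ and $\mathbf 1-y$, with any antipodal choice of the $z$-coordinates in $R$, give two points of $M$.

Otherwise, a nonempty set $Z$ of edge coordinates is fixed to $0$, and all other coordinates are free. Let $\pi$ be a pair meeting $Z$. Then $(\mathbf 0,\pi-Z)$ and $(\mathbf 1,[q]-Z-\pi)$ are unmarked points of $F$, antipodal in $R$.

**Case 2: $y_0,y_q$ are both fixed to $0$.** As $F'$ spans $R$, Remark 3.1 (2) shows that every $y_i$ is fixed to $0$. Call a pair *active* if it has a free element. No element of an active pair is fixed to $1$, for the other one would vanish on $F'\cap R$.

Split the free elements between two antipodal sets $z,z'$ so that each receives at most one element from every pair. There are two ways to split each active pair, and always $z,z'\in\mathcal D_0$.

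If at least two pairs are active, vary the split on two of them. By Remark 3.1 (3), at most one of the four outcomes makes $z$ marked, and at most one makes $z'$ marked. So some outcome leaves both unmarked.

If exactly one pair is active, then both points lie in $F'$, because $F'$ spans $R$. They differ in one pair only, so at most one is marked.

**Case 3: $y_0,y_q$ are both fixed to $1$.** Now every $y_i$ is fixed to $1$. Call a pair *open* if neither of its elements is fixed to $1$. Some pair is open. Otherwise every set in $F'\cap R$ would be a transversal, and $R$ would contain at most one transversal.

If two pairs are open, choose antipodal $z,z'$ such that $z$ avoids the first and $z'$ avoids the second. Both are unmarked sets of $\mathcal D_1$.

So let $\pi$ be the only open pair. If $\pi$ has no free element, then all points of $R$ are unmarked points of $F$, and we are done. Otherwise, each free element of $\pi$ belongs to a set in $F'\cap R$. That set meets every pair, so it is marked. The transversals in $R$ agree outside $\pi$, so $R$ contains only one marked set $z$. Hence $z$ contains all free elements of $\pi$. Its antipode avoids $\pi$, and is therefore an unmarked set of $\mathcal D_1$.

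**Case 4: some $y_i$ is fixed, and $y_0,y_q$ are not fixed to the same value.** As $F'$ spans $R$, Remark 3.1 (1) gives the following for each edge $h$:

- (a) if exactly one end of $h$ is fixed, then $z_h$ is not fixed to $0$;
- (b) if the ends of $h$ are fixed to different values, then $z_h$ is fixed to $1$.

Assume first that $y_0,y_q$ are both free or both fixed. Choose $y$ consistent with $R$, constant on each maximal subpath of free vertices, and with $y_0\ne y_q$. This is possible because a fixed vertex separates the two ends when they are free.

Let $y'$ be obtained by complementing the free vertices, so that $y'_0\ne y'_q$. Neither vector changes across an edge with two free ends. Exactly one of them changes across an edge with one fixed end. By (a) and (b), we can extend $y,y'$ to points of $M$ that are antipodal in $R$.

Assume next that exactly one end is fixed, say $y_0=\beta$. Some point of $F'\cap R$ has $y_q=\beta$, and hence $y=\beta\mathbf 1$. Let $z^-$ and $z^+$ be the smallest and largest edge sets allowed by $R$. By Remark 3.1 (3), $(\beta\mathbf 1,z^-)\in F'\cap R$. Its antipode $(y',z^+)$ has $y'_0\ne y'_q$, and $y'$ changes only across edges with exactly one fixed end. By (a), this antipode lies in $M$. $\square$

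### 3.2. Critical non-polarity

Assign the $2m$ literals on the coordinates of $W$ bijectively to the sets of $\mathcal J_0$. The literal of $J$ is the *label* of both marked points $(\mathbf 0,J)$ and $(\mathbf 1,[q]-J)$. Define

$$S:=\{(u,w)\in F\times W:\ u\text{ is unmarked, or }w\text{ satisfies the label of }u\}.$$

*Proof of Theorem 1.3 (1) and (2).* Let $F^\circ$ be the set of unmarked points, so that $F^\circ\times W\subseteq S\subseteq F\times W$. We have

$$|M|=2\sum_{j\text{ odd}}\binom qj2^{q-j}=9^r-1,$$

so $|F|\le 9^r+2\cdot4^r\le2\cdot9^r$. This proves (1).

The set $F^\circ$ contains every point with $y$ constant and $|z|\le1$. It also contains $(y,[q])$ whenever $y$ changes across exactly one edge. Thus $F^\circ$ is 2-universal, and so is $S$. It remains to show that $S$ is strictly non-polar.

**Claim 1.** *$S$ has no antipodal points.*

*Proof of Claim.* Take antipodal points of $F$. If their $y$-parts are not constant, then both change across a common edge, contrary to Remark 3.1 (1). So the points are $(\mathbf 0,z)$ and $(\mathbf 1,[q]-z)$. As $z$ contains no pair, $[q]-z$ meets every pair and belongs to $\mathcal J_1$. Both points are therefore marked with the same label. No literal is satisfied by both $w$ and $\mathbf 1-w$. $\diamond$

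**Claim 2.** *Every proper face spanned by $S$ contains antipodal feasible points.*

*Proof of Claim.* Write the face as $R\times R'$. Then $W$ spans $R'$, so it has points $w,w'$ antipodal in $R'$. These coincide if $R'$ is a point.

If $R$ has no fixed coordinate, then $R'$ has one, so some literal holds throughout $R'$. Combine $w,w'$ with the two marked points carrying this label.

If $R$ is a single point $u$, take $(u,w)$ and $(u,w')$. They are feasible, because a label of $u$ would have to hold throughout $R'$ for $S$ to span the face.

Otherwise, remove from $F$ the marked points whose label fails throughout $R'$. The remaining set $F'$ spans $R$. Lemma 3.2 gives $u,u'\in F'$ antipodal in $R$, with $u'$ unmarked. If $u$ is marked, then one of $w,w'$ satisfies its label, say $w$. Then $(u,w),(u',w')\in S$. $\diamond$

The two claims prove (2). $\square$

## 4. The induced clutters have the packing property

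For an integer vector $p$ with entries in $[0,t]$ and for $j\in[t]$, *level $j$* of $p$ is the $0,1$ vector whose $i$th entry is $1$ exactly when $p_i\ge j$. The $t$ levels add up to $p$.

**Proposition 4.1.** *Assume that $\operatorname{cuboid}(W)$ has the max-flow min-cut property. Take a point $x$, nonnegative integer weights $c$ on the coordinates, and an integer $t\ge1$ such that every cover of $\operatorname{ind}(S\triangle x)$ weighs at least $t$. Then $S$ has $t$ points, repetition allowed, such that for each coordinate, the number of them differing from $x$ there is at most its weight.*

*Proof.* A set of coordinates is a cover of $\operatorname{ind}(S\triangle x)$ precisely when no point of $S$ agrees with $x$ on all of it. We call such a set *blocking*. Write $x=(\hat y,\hat z,\hat w)$. We choose the $y$-parts first, then the $z$-parts, then the $w$-parts. The key is to use at most one marked point of the frame, possibly many times.

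For vertices $i,j$, let $\delta(i,j)$ be the sum of $c(z_h)$ over the edges $h$ between them. If one of these edges belongs to $\hat z$, set $\delta(i,j):=\infty$ instead. Put

$$(a_i,b_i):=\begin{cases}(0,\ \min\{t,c(y_i)\})&\text{if }\hat y_i=0,\\ (\max\{0,t-c(y_i)\},\ t)&\text{if }\hat y_i=1.\end{cases}$$

A *profile* is an integer vector $p=(p_0,\ldots,p_q)$ such that $a_i\le p_i\le b_i$ and $|p_i-p_j|\le\delta(i,j)$ for all $i,j$. The entry $p_i$ will be the number of points with $y_i=1$.

We have $a_i\le b_j+\delta(i,j)$ for all $i,j$. This is trivial unless $\hat y_i=1$, $\hat y_j=0$ and $\delta(i,j)<\infty$. In that case $y_i$, $y_j$ and the edges between them form a blocking set by Remark 3.1 (1), which gives the inequality. Consequently

$$L_i:=\max_j\,(a_j-\delta(i,j))\qquad\text{and}\qquad U_i:=\min_j\,(b_j+\delta(i,j))$$

define profiles with $L\le U$.

**Claim 1.** *There is a profile $p$ such that*

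$$\max_i p_i\ \le\ p_0+p_q\ \le\ t+\min_i p_i \tag{4.1}$$

*and the following holds. Let $\theta:=|t-p_0-p_q|$, and let $\beta:=0$ if $p_0+p_q\le t$ and $\beta:=1$ otherwise. If $\hat z\ne\emptyset$ and $\theta>0$, then there is a set $Z_0$ of weight $t-\theta$ such that every point of $S$ agreeing with $x$ on $Z_0$ has $y=\beta\mathbf 1$.*

*Proof of Claim.* Assume first that $L_0+L_q\le t\le U_0+U_q$. If $\delta(0,q)=0$, then $\hat z=\emptyset$ and $L$ is constant, so $p:=L$ works.

Otherwise, move from $p=L$ to $U$ by the following steps. Among the $i$ with $p_i<U_i$, pick one minimizing $p_i$, and raise $p_j$ by one for all $j$ with $\delta(i,j)=0$. The result is again a profile. Indeed, if $\delta(i,j)\ge1$, then either $p_j\ge p_i$ or $p_j=U_j$, and in both cases $p_i+1\le p_j+\delta(i,j)$. Each step raises $p_0+p_q$ by at most one, so we meet a profile with $p_0+p_q=t$. It satisfies the claim.

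Assume next that $s:=U_0+U_q<t$. Then

$$U_0=c(y_e)+\delta(0,e)\qquad\text{and}\qquad U_q=c(y_f)+\delta(f,q)$$

for vertices $e,f$ with $\hat y_e=\hat y_f=0$.

If $e\ge f$, then $\hat z=\emptyset$. Moreover $U_i\le U_0$ for $i\le e$, and $U_i\le U_q$ for $i\ge f$. So $p:=U$ satisfies (4.1).

If $e<f$, let $Z_0$ consist of $y_e$, $y_f$ and all $z_h$ with $h\le e$ or $h>f$. It weighs $s$. A point of $S$ agreeing with $x$ on $Z_0$ has $y_0=y_q=0$, so $y=\mathbf 0$. Hence $Z_0\cup\{y_i\}$ is blocking whenever $\hat y_i=1$, which shows that $a_i\le s$ for all $i$. Therefore $p_i:=\min\{U_i,s\}$ is a profile. It has $p_0+p_q=s$ and satisfies the claim.

The remaining case, $L_0+L_q>t$, follows from the previous one by complementing $y$ and replacing $p$ by $t\mathbf 1-p$. This is valid because we used only Remark 3.1 (1) and (2). $\diamond$

**Claim 2.** *There are $t$ vectors in $\{0,1\}^{q+1}$ with sum $p$ such that*

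- *each is constant or has $y_0\ne y_q$;*
- *for every $h\notin\hat z$, at most $c(z_h)$ of them change across $h$;*
- *if $\hat z\ne\emptyset$, then exactly $\theta$ of them are constant, and these equal $\beta\mathbf 1$.*

*Proof of Claim.* Start with the levels of $p$. Exactly $|p_{h-1}-p_h|$ of them change across $h$, so the second condition holds.

Let $e:=\min\{p_0,p_q\}$ and $f:=\max\{p_0,p_q\}$. Levels $e+1,\ldots,f$ have $y_0\ne y_q$. For $1\le j\le\min\{e,t-f\}$, match level $e+1-j$, whose ends are both $1$, with level $f+j$, whose ends are both $0$. There remain $\theta$ levels, namely the top ones if $\beta=0$ and the bottom ones if $\beta=1$. By (4.1), they equal $\beta\mathbf 1$.

Consider matched levels $y\ge y'$. If they agree at some vertex, exchange their entries beyond that vertex. This preserves their sum and the number of changes across each edge, and both new vectors have distinct ends.

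If they agree nowhere, then $y=\mathbf 1$ and $y'=\mathbf 0$. Keep them when $\hat z=\emptyset$. When $\hat z\ne\emptyset$, pick $h\in\hat z$ and replace them by the two vectors that change across $h$ only. $\diamond$

To each vector with $y_0\ne y_q$, attach the set $z$ consisting of $\hat z$ and the edges across which $y$ changes. This gives a point of $M$. If $\hat z=\emptyset$, attach $z=\emptyset$ to the constant vectors, which gives unmarked points of $F$.

The points obtained so far differ from $x$ in no coordinate $z_h$ with $h\in\hat z$. We may therefore spend the weights of these coordinates on the remaining vectors.

**Claim 3.** *Assume that $\hat z\ne\emptyset$ and $\theta>0$. There is a list of $\theta$ subsets of $\hat z$, all in $\mathcal D_\beta$, such that each $h\in\hat z$ is missing from at most $c(z_h)$ of them. The list can be chosen so that either no set is marked, or the marked sets are $\sigma\ge1$ copies of a single set $J$ with $c(J)\le\theta-\sigma$.*

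*Proof of Claim.* Write $c_h$ for $c(z_h)$. If $Z\subseteq\hat z$ is not in $\mathcal D_\beta$, then neither is any superset, so $Z_0\cup Z$ is blocking. Thus

$$c(Z)\ge\theta\qquad\text{for all }Z\subseteq\hat z\text{ with }Z\notin\mathcal D_\beta. \tag{4.2}$$

Suppose that $\beta=0$. By (4.2), each pair contained in $\hat z$ weighs at least $\theta$. So we can take $\theta$ copies of $\hat z$ and, within the weights, remove from every copy one element of each such pair. Among all lists satisfying the first sentence of the claim, choose one with the fewest marked sets. Assume that a marked set $J$ occurs in it, $\sigma\ge 1$ times.

Each $h\in J$ is missing from exactly $c_h$ sets. Otherwise we could replace a copy of $J$ by the unmarked set $J-\{h\}$.

Suppose a set $K$ in the list differs from $J$ in two pairs $\pi,\pi'$. Exchanging the parts in $\pi$ of $K$ and of a copy of $J$ gives another admissible list. The copy of $J$ becomes unmarked, as it was altered in one pair only. The same is true for $\pi'$. The two possible new versions of $K$ differ in exactly two pairs, so one of them is unmarked. That exchange lowers the number of marked sets, a contradiction.

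So every $K\ne J$ in the list differs from $J$ in exactly one pair. It is unmarked, and since it contains no pair, it misses exactly one element of $J$. Counting the missing elements gives $c(J)=\theta-\sigma$.

Suppose now that $\beta=1$. If $\hat z$ avoids a pair, take $\theta$ copies of $\hat z$. Otherwise, for each pair $\pi$, let $h(\pi)$ be an element of $\hat z\cap\pi$ of least weight. Let $J$ be the transversal formed by these elements. For each $\pi$, list $c_{h(\pi)}$ copies of the unmarked set $\hat z-\pi$. This gives $c(J)$ sets and respects the weights. If $c(J)\ge\theta$, keep $\theta$ of them.

If $c(J)<\theta$, then $J\in\mathcal D_1$ by (4.2), so $J$ is marked. Add $\sigma:=\theta-c(J)$ copies of $J$. We need only check an element $h\in\hat z-J$, say in the pair $\pi$. It is missing from $c_{h(\pi)}+\sigma$ sets. The transversal $J\triangle\pi\subseteq\hat z$ is not marked, so it is not in $\mathcal D_1$. By (4.2), $c(J)-c_{h(\pi)}+c_h\ge\theta$, that is, $c_h\ge c_{h(\pi)}+\sigma$. $\diamond$

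Attach these sets to the $\theta$ constant vectors. In all cases we now have $t$ points of $F$ that respect the weights of the $y$- and $z$-coordinates. Let $\sigma\ge0$ be the number of marked ones.

If $\sigma>0$, then they all equal $(\beta\mathbf 1,J)$. Let $\ell$ be the label of this point, and let $Z_1:=Z_0\cup J$. This set weighs at most $t-\sigma$. As $J$ is maximal in $\mathcal D_\beta$, every point of $S$ agreeing with $x$ on $Z_1$ has frame part $(\beta\mathbf 1,J)$, and so satisfies $\ell$. If $\sigma=0$, let $\ell$ be any literal on the coordinates of $W$.

**Claim 4.** *$W$ has $t$ points, at least $\sigma$ of which satisfy $\ell$, such that for each $i$ at most $c(w_i)$ of them differ from $\hat w$ in coordinate $i$.*

*Proof of Claim.* For each coordinate $i$ of $W$, give weight $t$ to the literal true at $\hat w$, and weight $c(w_i)$ to the other one. If the negation $\bar\ell$ of $\ell$ now weighs more than $t-\sigma$, lower its weight to $t-\sigma$. By the max-flow min-cut property, it suffices to show that every cover $B$ of $\operatorname{cuboid}(W)$ weighs at least $t$. Suppose that $B$ weighs less.

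If no literal of $B$ had its weight lowered, then all its literals are false at $\hat w$. Their coordinates form a blocking set of weight less than $t$, a contradiction.

Otherwise $\sigma>0$ and $B-\{\bar\ell\}$ weighs less than $\sigma$, so its literals are false at $\hat w$. Every point of $W$ that satisfies $\ell$ satisfies one of them. Their coordinates, together with $Z_1$, therefore form a blocking set of weight less than $t$, again a contradiction. $\diamond$

Match the $t$ points of $F$ with the $t$ points of $W$, so that the marked points receive points satisfying $\ell$. The resulting points lie in $S$ and respect all the weights. $\square$

*Proof of Theorem 1.3 (3).* By part (2) and Theorem 1.1, it suffices to show that every minor $\operatorname{ind}(S\triangle x)\setminus I/J$ packs. We may assume that the minor has a member and no empty member. Let $t$ be its covering number. Give weight $0$ to the coordinates in $I$, weight $t$ to those in $J$, and weight $1$ to the others. Every cover of $\operatorname{ind}(S\triangle x)$ then weighs at least $t$. Proposition 4.1 yields $t$ pairwise disjoint members of the minor. $\square$

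## 5. Sparse examples

Take integers $m_1,m_2,m_3\ge1$ with sum $m$. Write the points of $\{0,1\}^m$ as $(w^1,w^2,w^3)$, with blocks of these sizes, and let

$$W:=\{w:\ (w^1\text{ is constant or }w^3=\mathbf 0)\text{ and }(w^2\text{ is constant or }w^3=\mathbf 1)\}.$$

At most one block of a point of $W$ is non-constant, and

$$|W|=2^{m_1+1}+2^{m_2+1}+2^{m_3+2}-8=\Theta\left(2^{\max\{m_1,m_2,m_3\}}\right).$$

Each block takes every value, and all eight points with constant blocks are present, so $W$ is 2-universal. For $m_3=1$, the next lemma is due to Flores-Méndez, Gitler and Reyes ([7], §5).

**Lemma 5.1.** *$\operatorname{cuboid}(W)$ has the max-flow min-cut property. In particular, $W$ is strictly polar.*

*Proof.* Take nonnegative integer weights $c$ on the literals such that every cover weighs at least $t\ge1$. Put

$$a_i:=\max\{0,\ t-c(w_i=0)\}\qquad\text{and}\qquad b_i:=\min\{t,\ c(w_i=1)\}.$$

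The two literals of a coordinate form a cover, so $a_i\le b_i$. We need $t$ points of $W$ whose sum $p$ satisfies $a\le p\le b$.

For $g\in\{1,2\}$, let $\lambda_g$ be the largest $a_i$ and $\mu_g$ the smallest $b_i$ in block $g$. Let $s_g:=\max\{0,\lambda_g-\mu_g\}$. On this block set $p_i:=\min\{b_i,\lambda_g\}$. Then $a_i\le p_i\le b_i$, and at most $s_g$ levels of the block are non-constant.

If $s_g>0$, there are coordinates $i,j$ in block $g$ such that $K_g:=\{w_i=0,\ w_j=1\}$ weighs $t-s_g$. Every point with $w^g$ constant satisfies a literal of $K_g$. So for every coordinate $h$ of the third block, each of

$$K_1\cup\{w_h=0\},\qquad K_2\cup\{w_h=1\},\qquad K_1\cup K_2$$

is a cover whenever it is defined. It follows that

$$a_h\le t-s_1,\qquad b_h\ge s_2,\qquad s_1+s_2\le t.$$

Each of these inequalities is trivial when the corresponding cover is not defined.

On the third block we can therefore choose integers $p_h\in[a_h,b_h]\cap[s_2,t-s_1]$. Then at least $s_1$ levels of this block equal $\mathbf 0$, and at least $s_2$ equal $\mathbf 1$. Match the non-constant levels of the first block to the former, and those of the second block to the latter. Match the remaining levels arbitrarily. This gives $t$ points of $W$ with sum $p$. $\square$

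*Proof of Theorem 1.2 (2) and (3).* Given a large $n$, let $r$ be the least positive integer such that $2^r\ge2n\left(1+r+\binom r2\right)$, and let $m:=n-4r-1$. Then $2^r=O(n\log^2n)$. By Theorem 1.3 and Lemma 5.1, every choice of block sizes gives a set $S\subseteq\{0,1\}^n$ with an ideal minimally non-packing cuboid.

For (2), make the blocks as equal as possible. Since $9\cdot2^{-4/3}<2^{1.9}$,

$$|S|=O\left(9^r2^{m/3}\right)=O\left((9\cdot2^{-4/3})^r\,2^{n/3}\right)=O\left(n^22^{n/3}\right).$$

For (3), take $m_1:=\min\{\lceil\alpha m\rceil,m-2\}$ and make the other two blocks as equal as possible. Then $|W|=\Theta(2^{\alpha m})$, so $|S|=2^{\alpha n+O(\log n)}$. $\square$

*Proof of Corollary 1.4.* Keep $r$ and $m$ as above. This time, let $W$ consist of the $2m$ strings $1^j0^{m-j}$ and $0^j1^{m-j}$, $j\in[m]$. This is the set $C_m$ of [2]. It is 2-universal and has antipodal points.

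The points of $W$ in a facet form a path along which each coordinate changes at most once. So in a spanned proper face, the first and last feasible points along such a path are antipodal. Hence $W$ is strictly polar. Theorem 1.3 gives a critically non-polar set with at most $4m\cdot9^r=O(n^5)$ points. $\square$

## 6. The degree of a strictly non-polar set

Let $S\subseteq\{0,1\}^n$ be strictly non-polar of degree $k\ge2$. Put $d:=n-k$. For Theorem 1.5 we may assume that $n\ge4$ and $d\ge1$. We write $v+i$ for the point obtained from $v$ by complementing coordinate $i$.

The sets $S$ and $S^*:=\{\mathbf 1-s:s\in S\}$ are disjoint; call them the two *classes*. For $v\in S\cup S^*$, let $D(v)$ be the set of $i$ such that $v+i$ lies in the other class, and let $d_v:=|D(v)|$. The points of $S^*$ are infeasible and $D(v)=D(\mathbf 1-v)$, so $d_v\ge d$ for all $v$.

**Lemma 6.1.** *There are no point $x$ and distinct coordinates $i,j,l$ such that $x+i,\ x+j,\ x+l$ lie in one class and $x+i+j,\ x+i+l,\ x+j+l$ lie in the other.*

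*Proof.* Otherwise both classes span the three-dimensional face containing these six points. Both classes are strictly non-polar, so each contains an antipodal pair of this face. The only pair available is $\{x,\ x+i+j+l\}$, and the classes are disjoint. $\square$

### 6.1. Proof of Theorem 1.5 (1)

We count paths of length three, in the spirit of the bounds for subgraphs of the hypercube without a six-cycle [5]. An *arc* is an ordered pair $uv$ of adjacent points in different classes. For an arc $uv$, let

$$s_{uv}:=|D(u)\cap D(v)|,\qquad N_{uv}:=\left|\{(j,l)\in D(u)\times D(v): j\in D(v+l)\}\right|.$$

**Claim.** $N_{uv}+N_{vu}\le d_ud_v-s_{uv}^2+6s_{uv}$.

*Proof of Claim.* Let $v=u+i$ and $I:=D(u)\cap D(v)$, so that $i\in I$. A pair $(j,l)\in D(u)\times D(v)$ contributes one to the left side for each of the conditions $j\in D(v+l)$ and $l\in D(u+j)$ that it satisfies.

A pair outside $I\times I$ contributes at most one. If $j=i$, the first condition would put $l$ in $I$. If $l=i$, the second would put $j$ in $I$. Otherwise $i,j,l$ are distinct, and the two conditions together contradict Lemma 6.1 with $x=u+l$.

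A pair in $I\times I$ with $i,j,l$ distinct contributes nothing, by Lemma 6.1 with $x=v$ and with $x=u$. There are at most $3s_{uv}$ other pairs in $I\times I$, and each contributes at most two. $\diamond$

Put

$$\xi_{uv}:=\frac{s_{uv}}{\sqrt{d_ud_v}}\in[0,1],\qquad \eta_{uv}:=\sqrt{d_u}-\xi_{uv}\sqrt{d_v}.$$

Let $\xi,\eta,\gamma$ be the averages over all arcs of $\xi_{uv}$, $\eta_{uv}$ and $N_{uv}/(d_ud_v)$, respectively. Dividing the claim by $d_ud_v$ and averaging gives

$$2\gamma\le1-\xi^2+6\xi/d. \tag{6.1}$$

For a lower bound, fix $v$ and let $u,u'$ range over its $d_v$ neighbors in the other class. Let $f_j:=\sum_{u:\,j\in D(u)}d_u^{-1/2}$. Then

$$\sum_u\frac{N_{uv}}{d_u}=\sum_{u,u'}\frac{|D(u)\cap D(u')|}{d_u}\ \ge\ \sum_{u,u'}\frac{|D(u)\cap D(u')|}{\sqrt{d_ud_{u'}}}=\sum_{j\in[n]}f_j^2,$$

where the inequality pairs the terms $(u,u')$ and $(u',u)$.

The $d_v$ values $f_j$ with $j\in D(v)$ add up to $\sqrt{d_v}\sum_u\xi_{uv}$. The other values, at most $k$ in number, add up to $\sum_u\eta_{uv}$. By the Cauchy–Schwarz inequality,

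$$\sum_u\frac{N_{uv}}{d_ud_v}\ \ge\ \frac1{d_v}\Big(\sum_u\xi_{uv}\Big)^2+\frac1{kd_v}\Big(\sum_u\eta_{uv}\Big)^2 .$$

Summing over $v$ and applying the same inequality again, we get $\gamma\ge\xi^2+\eta^2/k$. Since $\xi_{uv}=\xi_{vu}$, the number $\eta$ is also the average of $(1-\xi_{uv})\sqrt{d_u}$. So $\eta\ge(1-\xi)\sqrt d$. With (6.1), this yields

$$3\Big(\xi-\frac1d\Big)^2+\frac{2d}k(1-\xi)^2\le1+\frac3{d^2}.$$

By the Cauchy–Schwarz inequality, the left side is at least $\left(1-\frac1d\right)^2\big/\left(\frac13+\frac k{2d}\right)$. Rearranging,

$$k\ \ge\ \frac{4d}3-\frac{4d(d+1)}{d^2+3}\ \ge\ \frac{4d}3-\frac{16}3 .$$

Thus $d\le\frac34k+4$, that is, $n\le\frac74k+4$. $\square$

### 6.2. Proof of Theorem 1.5 (2)

Assume that $n=2k+1$. By Theorem 6.8 of [2], $R_5$ is the only such set with $k\le3$. Suppose for a contradiction that $k\ge4$. For an infeasible point $v$, let $I(v)$ be the set of $i$ with $v+i$ infeasible. We need the following facts, from Theorem 1.20 (4) and Lemma 6.2 of [2].

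- We have $|S|=2^{n-1}$. So $S^*$ is the set of all infeasible points.
- For every infeasible $v$, the set $I(v)$ splits into two *parts*, of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. For distinct $i,j\in I(v)$, the point $v+i+j$ is feasible exactly when $i,j$ lie in different parts.
- For every infeasible $v$, at most $k^2/4$ of the points $v+i+j$, with distinct $i,j\in D(v)$, are feasible.

Let $G_v$ be the graph on $D(v)$ in which $i,j$ are adjacent when $v+i+j$ lies in the class of $v$. It is triangle-free by Lemma 6.1. For infeasible $v$, it has $k+1$ vertices and at least $\binom{k+1}2-\lfloor k^2/4\rfloor=\lfloor(k+1)^2/4\rfloor$ edges. By Mantel's Theorem [9], it is complete bipartite. The same holds for feasible $v$, as $G_v=G_{\mathbf 1-v}$.

Take an infeasible point $x$, a part $P$ of $I(x)$ of size $\lfloor k/2\rfloor\ge2$, and distinct $i,i'\in P$. The square $Q:=\{x,\ x+i,\ x+i',\ x+i+i'\}$ is infeasible. So for each $y\in Q$, the coordinates $i,i'$ lie in the same part $P_y$ of $I(y)$. Let $J_y$ be the other part.

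If $l\in P_y-\{i,i'\}$, then $y+l$ and $y+i+l$ are infeasible, so $l\in P_{y+i}$. Likewise $l\in P_{y+i'}$. Hence $P_y=P$ and $|J_y|=\lceil k/2\rceil$ for all $y\in Q$.

We claim that the four sets $J_y$ are disjoint. Take $j\in J_y$. The points $y+i+j$ and $y+i'+j$ are feasible, so $j$ lies in neither $J_{y+i}$ nor $J_{y+i'}$. Suppose $j\in J_{y+i+i'}$, and let $v:=y+i+j$. Then $i,i',j\in D(v)$. In $G_v$, the vertices $i,i'$ are adjacent, while $j$ is adjacent to neither. This is impossible in a complete bipartite graph.

Therefore $2k\le4\lceil k/2\rceil\le n-2=2k-1$, a contradiction. $\square$

## 7. Concluding remarks and open questions

We have determined the least number of members of an ideal minimally non-packing cuboid over $2n$ elements up to a factor $O(n^2)$. That factor comes from the frame, which needs an antipodal pair for every literal of $W$.

**Question 7.1.** *Are there, for all large $n$, ideal minimally non-packing cuboids over $2n$ elements with $O(2^{n/3})$ members?*

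If the $\tau=2$ Conjecture holds, then every critically non-polar set with an ideal cuboid has a minimally non-packing cuboid ([2], Corollary 4.11). By Theorem 1.2 (1), a negative answer to the next question would therefore refute that conjecture. Corollary 1.4 shows that idealness cannot be dropped from it.

**Question 7.2.** *Does every critically non-polar subset of $\{0,1\}^n$ with an ideal cuboid have at least $2^{n/3}$ points?*

Finally, let $n(k)$ be the largest dimension of a strictly non-polar set of degree $k$. Question 6.9 of [2] asks for the limit of $n(k)/k$. Theorem 1.5 gives $\limsup n(k)/k\le\frac74$, so the limit is not $2$. We have not determined it.

**Question 7.3.** *Is $n(k)=(1+o(1))k$?*
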